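\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\lu}{\mathcal{L}}
\newcommand{\ein}{\epsilon_{\mathrm{in}}}
\newcommand{\kout}{k_{\mathrm{out}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\title{Inner errors of the dual fast gradient method accumulate\\ only logarithmically in quadratic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how the errors of the inner solver accumulate in the (augmented) dual fast gradient method of the solver DuQuad. If the inner problems are solved with accuracy $\ein$, the known estimates after $k$ outer iterations contain a term of order $k\ein$. We prove that on every convex quadratic program this term can be replaced by $\mathcal{O}(\ein\log k)$, as long as the latter is small, with a constant depending on the problem. This holds for dual suboptimality and for the suboptimality and infeasibility of the average primal iterate, without restarts, strong convexity or constraint qualifications. Thus inner accuracy $\epsilon/\log(1/\epsilon)$, in place of $\epsilon^{3/2}$, gives an $\epsilon$-primal solution, and we show that this order is sharp. For equality constraints the worst-case error level is exactly of order $\ein\log(1/\ein)$ whenever the optimal multipliers are bounded and not unique. One additional projected gradient step per inner problem removes the logarithm on every quadratic program. Polyhedrality is essential: on a second order cone the logarithmic estimate fails, although the same dual error bound holds.

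\medskip
\noindent\textbf{Keywords:} convex quadratic programming, (augmented) dual relaxation, fast gradient method, inexact oracle, error accumulation.
\end{abstract}

\section{Introduction}

Convex quadratic programs (QP) arising in predictive control and network optimization are often solved by two nested loops. The outer loop applies a first order method to an (augmented) Lagrangian dual. The inner loop minimizes the Lagrangian over a box up to some accuracy $\ein$. Necoara and Patrascu \cite{DuQuad} analyze this scheme and implement it in DuQuad, building on \cite{NecNed,NedNec}. For a target accuracy $\epsilon$ they prescribe $\ein$ of order $\epsilon$ in the dual gradient method \textbf{DGM}, but of order $\epsilon^{3/2}$ in the dual fast gradient method \textbf{DFGM}. The reason is the estimate
\begin{equation}\label{old}
F^*-d_\rho(\lambda^k)\le\mathcal{O}(k^{-2}+k\ein)
\end{equation}
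for the dual suboptimality of \textbf{DFGM}. However, DuQuad accepts only quadratic programs, while the proof of \eqref{old} uses only convexity and smoothness. This leads to our question: \emph{how fast do the inner errors accumulate on a given QP?} The related literature falls into two groups.

\medskip
\noindent\textit{General convex problems.} Devolder, Glineur and Nesterov \cite{DGN} proved \eqref{old} for their inexact oracle and showed that in this model acceleration forces linear accumulation. Analyses with variable errors \cite{SRB,Villa} preserve the rate of the exact method when suitably weighted errors are summable, and Salzo \cite{Salzo} recently obtained convergence of the iterates under conditions of this kind. Refined estimates for absolute gradient errors are given in \cite{LiuTaj}. When the error level is constant, all these estimates deteriorate polynomially in $k$.

\medskip
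\noindent\textit{Problems with a growth property.} For strongly convex functions the errors stay bounded if the momentum is tuned to the condition number \cite{DGNsc,SRB}. Under quadratic growth one can restart the method \cite{NNG}. Both remedies change the algorithm. Without errors, the unmodified method converges linearly on strongly convex functions \cite{LSY}, and polynomial rates under quadratic growth with nonunique minimizers are proved in \cite{ADLR} for a related momentum rule. Li and Wang \cite{LiWang} exploit polyhedral structure in an inexact accelerated method, in order to obtain linear convergence of the inner loop. We know of no improvement of the term $k\ein$ for the unmodified method that covers all quadratic programs. The main obstacle is that the optimal multipliers form a polyhedron $\Lambda^*$, possibly unbounded. Along it the dual function is flat and the damping of the method vanishes as $k\to\infty$.

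\medskip
\noindent\textit{Contributions.} We answer the question for \textbf{DFGM} with the step size, momentum and inner criterion of \cite{DuQuad}, for both the ordinary and the augmented dual.
\begin{enumerate}
\item[(i)] On every QP the factor $k$ multiplying $\ein$ can be replaced by $\log k$, and by $\log\min\{k,1/\ein\}$ if $\Lambda^*$ is bounded. It can be replaced by a constant if each inner solve ends with one additional projected gradient step (Theorems \ref{th_dual} and \ref{th_primal}).
\item[(ii)] Both logarithms are attained (Theorems \ref{th_bounded} and \ref{th_wedge}). The inner accuracy $\epsilon/\log(1/\epsilon)$ is sufficient for every QP and necessary for a QP with three variables (Corollaries \ref{cor_suff} and \ref{cor_nec}).
\item[(iii)] These estimates do not follow from an error bound alone. If the box is replaced by a truncated second order cone, the error can reach the order $\sqrt{\ein}$ (Theorem \ref{th_cone}).
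\end{enumerate}
Our constants depend on the instance, so there is no conflict with the lower bound of \cite{DGN}, which concerns a whole class of problems. The main tool is an energy bound for inertial motion in a polyhedron (Proposition \ref{prop}). It is proved by induction on the dimension of a span of constraint normals. We borrow this idea from boundedness theorems for the perceptron and for products of projections \cite{BlockLevin,Meshulam}; see also \cite{KKM}. The extra descent provided by a step size below $1/L$ is also used in \cite{LSY}.

\medskip
\noindent\textit{Contents.} Section \ref{sec_pf} states the problem and the algorithm. Section \ref{sec_dual} proves the dual estimate, and Section \ref{sec_primal} derives the primal estimates and the new inner accuracy. Section \ref{sec_lower} contains the lower bounds.

\medskip
\noindent\textit{Notation.} Vector norms are Euclidean and matrix norms are spectral. For a closed convex set $X$ we write $[\cdot]_X$, $\dist_X(\cdot)$ and $N_X(\cdot)$ for the projection, the distance and the normal cone. The letters $C$ (large) and $\kappa$ (small) stand for positive constants that may change from line to line. They may depend on the problem, on $\rho$ and on the starting point, but never on $k$, $\ein$ or the inner solutions.

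\section{Problem formulation}\label{sec_pf}

We consider the problem
\begin{equation}\label{qp}
F^*=\min_{u\in U}\Big\{F(u)=\tfrac12u^TQu+q^Tu\ :\ Gu+g\in\calK\Big\},
\end{equation}
where $Q\succeq0$, $G\in\R^{p\times n}$ is nonzero, $U$ is a compact box, and $\calK=\R^p_-$ or $\calK=\{0\}$. We assume only that \eqref{qp} is feasible. As in \cite{DuQuad} there are two cases.

\smallskip
\noindent\textbf{Case 1}: $Q\succ0$. We put $\rho=0$, $s(u,\lambda)=0$ and $L=\norm{G}^2/\lambda_{\min}(Q)$.

\smallskip
\noindent\textbf{Case 2}: $Q$ is singular. We fix $\rho>0$ and put $s(u,\lambda)=[Gu+g+\lambda/\rho]_\calK$ and $L=1/\rho$.

\smallskip
\noindent The (augmented) Lagrangian and the dual function are
\[
\lu_\rho(u,\lambda)=F(u)+\ip{\lambda}{Gu+g-s(u,\lambda)}+\tfrac\rho2\norm{Gu+g-s(u,\lambda)}^2,\qquad
d_\rho(\lambda)=\min_{u\in U}\lu_\rho(u,\lambda).
\]
In Case 2 the point $s(u,\lambda)$ minimizes this expression over $s\in\calK$. Let $\calK_d=\R^p_+$ in Case 1 with $\calK=\R^p_-$, and $\calK_d=\R^p$ otherwise. The function $d_\rho$ is concave, its gradient is $L$-Lipschitz on $\R^p$, and its maximum over $\calK_d$ is $F^*$ \cite{DuQuad}. The set $\Lambda^*$ of maximizers is the set of KKT multipliers: for any optimal point $u^*$,
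\begin{equation}\label{kkt}
\Lambda^*=\{z:\ -\nabla F(u^*)-G^Tz\in N_U(u^*),\ \ z\in N_\calK(Gu^*+g)\}.
\end{equation}
This is a nonempty polyhedron. We fix a description
\[
\Lambda^*=\{z:\ \ip{a_i}{z}\le b_i,\ i=1,\dots,m\},\qquad\norm{a_i}=1,
\]
and use the normalized quantities
\[
\phi(\lambda)=\frac{F^*-d_\rho(\lambda)}{2L},\qquad\delta=\frac{\ein}{2L}.
\]
Conjugation preserves convex piecewise linear-quadratic functions \cite[Theorem 11.14]{RW}, so $\phi$ is a function of this type. Li \cite{Li} proved that when such a function is minimized over a polyhedron, the distance of any feasible point to the optimal set is at most a constant times the sum of its suboptimality and the square root of its suboptimality. Hence
\begin{equation}\label{eb}
\dist_{\Lambda^*}(\lambda)\le C\big(\phi(\lambda)+\sqrt{\phi(\lambda)}\big)\qquad\forall\lambda\in\calK_d.
\end{equation}

\subsection{The inexact dual fast gradient method}

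Let $\theta_0=0$, $\theta_{k+1}=\frac12\big(1+\sqrt{1+4\theta_k^2}\big)$ and $\beta_k=(\theta_k-1)/\theta_{k+1}$.

\begin{center}
\fbox{\parbox{12.5cm}{
\begin{center}\textbf{Algorithm DFGM}\end{center}
Start from $\mu^1=\lambda^0\in\calK_d$. For $k\ge1$:
\begin{enumerate}
\item find $\bar u^k\in U$ with $\lu_\rho(\bar u^k,\mu^k)-d_\rho(\mu^k)\le\ein$;
\item $\lambda^k=\big[\mu^k+\frac1{2L}\bar\nabla^k\big]_{\calK_d}$, where $\bar\nabla^k=G\bar u^k+g-s(\bar u^k,\mu^k)$;
\item $\mu^{k+1}=\lambda^k+\beta_k(\lambda^k-\lambda^{k-1})$.
\end{enumerate}}}
\end{center}

\noindent Any sequence obtained in this way is called a \emph{run}. For $k\ge1$ we have $\frac{k+1}2\le\theta_k\le k$ and $\sum_{j\le k}\theta_j=\theta_k^2$. Moreover, $\theta_{k+1}-\theta_k\to\frac12$ gives $\beta_k=1-(3+o(1))/k$. The average primal iterate is
\[
\hat u^k=\theta_k^{-2}\sum_{j=1}^k\theta_j\bar u^j .
\]
A point $u\in U$ is an \emph{$\epsilon$-primal solution} if $|F(u)-F^*|$ and $\dist_\calK(Gu+g)$ are $\mathcal{O}(\epsilon)$.

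The gradient of $\lu_\rho(\cdot,\mu)$ is Lipschitz with constant $L_\lu=\lambda_{\max}(Q)+\rho\norm G^2$. We call a run \emph{polished} if it also satisfies
\begin{equation}\label{polish}
\dist_{N_U(\bar u^k)}\big(-\nabla_u\lu_\rho(\bar u^k,\mu^k)\big)^2\le8L_\lu\ein\qquad\forall k\ge1.
\end{equation}
This costs one inner iteration. Indeed, let $u$ pass the test in step 1 and put $\bar u^k=[u-\nabla_u\lu_\rho(u,\mu^k)/L_\lu]_U$. The Lagrangian decreases by at least $\frac{L_\lu}2\norm{\bar u^k-u}^2$. So $\bar u^k$ passes the test as well, and $\norm{\bar u^k-u}^2\le2\ein/L_\lu$. The distance in \eqref{polish} is at most $2L_\lu\norm{\bar u^k-u}$, by the optimality condition of the projection.

We assume $0<\ein\le\frac12$ throughout. Our estimates involve the \emph{accumulation factor}
\begin{equation}\label{omega}
\omega_k=\begin{cases}
1&\text{if the run is polished or $\Lambda^*$ is a singleton},\\
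\log\min\{k+1,1/\ein\}&\text{otherwise, if $\Lambda^*$ is bounded},\\
\log(k+1)&\text{in all other cases}.
\end{cases}
\end{equation}

\section{Accumulation of the inner errors}\label{sec_dual}

We regard $\lambda^k$ as a particle moving in or near $\Lambda^*$. Its velocity, the correction applied at iteration $k$, its slacks and its energy are
\[
v^k=\lambda^k-\lambda^{k-1},\qquad c^k=\mu^k-\lambda^k,\qquad x_i^k=b_i-\ip{a_i}{\lambda^k},\qquad E_k=\phi(\lambda^k)+\tfrac12\beta_k^2\norm{v^k}^2,
\]
with $v^0=0$. We also put $l^k=\lambda^k+(\theta_k-1)v^k$. Step 3 gives
\begin{equation}\label{dyn}
c^k=\beta_{k-1}v^{k-1}-v^k,\qquad\theta_kc^k=l^{k-1}-l^k.
\end{equation}

\subsection{Estimates for one iteration}

The first two lemmas follow the standard analysis \cite{BT,DuQuad,Tseng}, except that we retain a multiple of $\norm{c^k}^2$.

\begin{lemma}\label{lem_step}
For every run, every $k\ge1$ and every $z\in\calK_d$ we have
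\begin{align}
&\phi(z)\ge\phi(\lambda^k)+\ip{c^k}{z-\lambda^k}-\tfrac38\norm{c^k}^2-3\delta,\label{key}\\
&F(\bar u^k)-F^*\le2L\big(\ip{\lambda^k}{c^k}+\tfrac38\norm{c^k}^2+3\delta\big),\qquad G\bar u^k+g+2Lc^k\in\calK.\label{keyp}
\end{align}
\end{lemma}

\begin{proof}
The function $W(z)=F(\bar u^k)+\ip z{\bar\nabla^k}+\frac\rho2\norm{\bar\nabla^k}^2-d_\rho(z)$ is nonnegative on $\R^p$, has an $L$-Lipschitz gradient, and satisfies $W(\mu^k)\le\ein$. Thus $\norm{\nabla W(\mu^k)}^2\le2L\ein$ and
\[
W(\lambda^k)\le\ein+\sqrt{2L\ein}\,\norm{c^k}+\tfrac L2\norm{c^k}^2\le2L\big(3\delta+\tfrac38\norm{c^k}^2\big).
\]
By step 2, the vector $\zeta^k=\bar\nabla^k+2Lc^k$ lies in $N_{\calK_d}(\lambda^k)$. Therefore
\[
-W(\lambda^k)\le W(z)-W(\lambda^k)\le2L\big(\phi(z)-\phi(\lambda^k)-\ip{c^k}{z-\lambda^k}\big),
\]
which proves \eqref{key}. We also have $\ip{\zeta^k}{\lambda^k}=0$ and $\zeta^k\in\calK$. Hence $F(\bar u^k)-d_\rho(\lambda^k)\le W(\lambda^k)+2L\ip{\lambda^k}{c^k}$ and $G\bar u^k+g+2Lc^k=s(\bar u^k,\mu^k)+\zeta^k\in\calK$. Since $d_\rho(\lambda^k)\le F^*$, we obtain \eqref{keyp}.
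\end{proof}

\begin{lemma}\label{lem_energy}
For every run and every $k\ge1$ we have
\begin{gather}
\phi(\lambda^k)+\tfrac12\norm{v^k}^2+\tfrac18\norm{c^k}^2\le E_{k-1}+3\delta,\label{energy}\\
E_k\le C(k^{-2}+k\delta).\label{crude}
\end{gather}
\end{lemma}

\begin{proof}
For \eqref{energy}, take $z=\lambda^{k-1}$ in \eqref{key} and add the identity $\frac12\beta_{k-1}^2\norm{v^{k-1}}^2=\frac12\norm{v^k+c^k}^2$. Next fix $\lambda^*\in\Lambda^*$. Add \eqref{key} at $z=\lambda^{k-1}$ with weight $\theta_k^2-\theta_k=\theta_{k-1}^2$ and at $z=\lambda^*$ with weight $\theta_k$. By \eqref{dyn} this gives
\[
\theta_k^2\phi(\lambda^k)+\tfrac12\norm{l^k-\lambda^*}^2\le\theta_{k-1}^2\phi(\lambda^{k-1})+\tfrac12\norm{l^{k-1}-\lambda^*}^2+3\theta_k^2\delta.
\]
So the left side is at most $C(1+k^3\delta)$. Since $\theta_kv^k=l^k-\lambda^{k-1}$ and $\lambda^{k-1}$ is a convex combination of $l^0,\dots,l^{k-1}$, we get \eqref{crude}.
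\end{proof}

Inequality \eqref{energy} allows the energy to grow by $3\delta$ in every iteration. The next lemma shows what limits this growth: a constraint of $\Lambda^*$ can push the particle only with a force inversely proportional to its slack.

\begin{lemma}\label{lem_dec}
There are $\bar E\in(0,1]$ and $C_1>0$ with the following property. If $E_{k-1}+3\delta\le\bar E$, then
\begin{equation}\label{pl}
\phi(\lambda^k)+\dist_{\Lambda^*}(\lambda^k)^2\le C_1(\norm{c^k}^2+\delta),
\end{equation}
and there are $\gamma_i^k\ge0$ such that
\begin{equation}\label{dec}
c^k=\sum_i\gamma_i^ka_i,\qquad\sum_i\gamma_i^k\le C_1\norm{c^k},\qquad\sum_i\gamma_i^k|x_i^k|\le C_1(\norm{c^k}^2+\delta).
\end{equation}
If the run is polished or $\Lambda^*$ is a singleton, we can also require that $\gamma_i^k=0$ whenever $|x_i^k|>C_1(\norm{c^k}+\sqrt\delta)$.
\end{lemma}

\begin{proof}
We drop the index $k$. By \eqref{energy}, $\phi(\lambda)\le1$ and $\norm c^2\le8\bar E$. Then \eqref{eb} gives $\dist_{\Lambda^*}(\lambda)\le C\sqrt{\phi(\lambda)}$, and \eqref{key} at $z=[\lambda]_{\Lambda^*}$ gives $\phi(\lambda)\le C\norm c\sqrt{\phi(\lambda)}+\frac38\norm c^2+3\delta$. These two inequalities imply \eqref{pl}.

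By \eqref{key}, $\ip c{z-\lambda}\le\frac38\norm c^2+3\delta$ on $\Lambda^*$. So $\ip c\cdot$ has a maximizer $z^\circ$ on $\Lambda^*$. By Carath\'eodory's theorem, $c$ is a nonnegative combination of linearly independent normals $a_i$ active at $z^\circ$. There are finitely many such families, so the coefficients satisfy $\sum_i\gamma_i\le C\norm c$. Moreover, $\sum_i\gamma_ix_i=\ip c{z^\circ-\lambda}$ and $x_i\ge-\dist_{\Lambda^*}(\lambda)$. Hence
\[
\sum_i\gamma_i|x_i|\le\tfrac38\norm c^2+3\delta+2\dist_{\Lambda^*}(\lambda)\sum_i\gamma_i,
\]
and \eqref{dec} follows.

If $\gamma_i>0$, then $|x_i|\le\norm{z^\circ-\lambda}$. For the last claim it is therefore enough to find a maximizer with $\norm{z^\circ-\lambda}\le C(\norm c+\sqrt\delta)$. For a singleton this is \eqref{pl}. For a polished run we use Robinson's argument for polyhedral multifunctions \cite{Robinson}.

Put $\tilde s=G\bar u+g+2Lc$. Let $\tilde z=\lambda$ in Case 1, where $\tilde s=\zeta$. Let $\tilde z=\mu+\rho\bar\nabla$ in Case 2, where $\bar\nabla=-2Lc$ and $\tilde s=s(\bar u,\mu)$. In both cases $\tilde z\in N_\calK(\tilde s)$ and $\norm{\tilde z-\lambda}\le C\norm c$. Let $A$ and $B$ be the smallest faces of $U$ and $\calK$ containing $\bar u$ and $\tilde s$. Denote by $N_A$ and $N_B$ the cones of vectors normal to $U$ and $\calK$ at all points of these faces. Since $\nabla_u\lu_\rho(\bar u,\mu)=\nabla F(\bar u)+G^T(\mu+\rho\bar\nabla)$, condition \eqref{polish} provides $\xi$ with $\norm\xi\le C(\norm c+\sqrt\delta)$ such that $(u,z)=(\bar u,\tilde z)$ solves the linear system
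\[
u\in A,\qquad\xi-\nabla F(u)-G^Tz\in N_A,\qquad Gu+g+2Lc\in B,\qquad z\in N_B.
\]
For each of the finitely many pairs $(A,B)$, the parameters $(c,\xi)$ for which this system is solvable form a closed polyhedron. Choose $\bar E$ so small that our $(c,\xi)$ lies in none of the polyhedra that miss the origin. By Hoffman's bound \cite{Hoffman}, the system with parameters $(0,0)$ then has a solution $(u^\circ,z^\circ)$ within distance $C(\norm c+\sqrt\delta)$ of $(\bar u,\tilde z)$. This solution is a KKT pair. With $s^\circ=Gu^\circ+g$, every $z\in\Lambda^*$ satisfies
\[
2L\ip cz=\ip{\tilde s-s^\circ}z-\ip{\nabla F(u^\circ)+G^Tz}{\bar u-u^\circ}+\ip{\nabla F(u^\circ)}{\bar u-u^\circ}\le\ip{\nabla F(u^\circ)}{\bar u-u^\circ}
\]
by \eqref{kkt}. Equality holds for $z=z^\circ$, because $\bar u,u^\circ\in A$ and $\tilde s,s^\circ\in B$. So $z^\circ$ is the required maximizer.
\end{proof}

\subsection{An energy bound for motion in a polyhedron}

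A particle that moves steadily away from a constraint collects from it a harmonic sum of errors. This is the source of the logarithm. The difficulty is that the particle may change direction arbitrarily often, and on different scales for different constraints. We now show that these gains cannot add up.

\begin{proposition}\label{prop}
Let $H\ge1$, $\delta>0$ and $N\ge1$. Let $y^k\in\R^p$, $x_i^k\in\R$ and $e_k\ge\frac12\norm{y^k}^2$ be given for $0\le k\le N$, and put $r_k=\norm{y^k-y^{k-1}}$. Assume that for $1\le k\le N$ there are $\alpha_i^k\ge0$ and $w_k\in(0,H]$ such that, for all $i$,
\begin{enumerate}
\item[\rm(P1)] $y^{k-1}-y^k=\sum_j\alpha_j^ka_j$ and $\sum_j\alpha_j^k\le Hr_k$;
\item[\rm(P2)] $w_k(x_i^{k-1}-x_i^k)=\ip{a_i}{y^k}$;
\item[\rm(P3)] $\alpha_i^k|x_i^k|\le H(r_k^2+\delta)$;
\item[\rm(P4)] $e_k\le\frac12\norm{y^k}^2+H(r_k^2+\delta)$;
\item[\rm(P5)] $e_k\le e_{k-1}-r_k^2/H+H\delta$.
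\end{enumerate}
Put $\bar x=\max_{i,k}|x_i^k|$ and $\omega=1+\log\min\{N,\,1+2H\bar x/\sqrt\delta\}$. Then
\[
\max_{0\le k\le N}e_k\le2e_0+C\delta\omega,
\]
where $C$ depends only on $H$ and $a_1,\dots,a_m$. The same holds with $\omega=1$ if, in addition,
\begin{enumerate}
\item[\rm(P6)] $\alpha_i^k=0$ whenever $|x_i^k|>H(r_k+\sqrt\delta)$.
\end{enumerate}
\end{proposition}

In this subsection all constants depend only on $H$ and the $a_i$. The hypotheses and $\omega$ are unchanged if we divide $y,x,\alpha$ by a positive number and $e,\delta$ by its square. So we may assume $\max_ke_k=1$, which gives $\norm{y^k}\le\sqrt2$. Put $\tau=\delta\omega$. It suffices to prove that $e_0\ge\frac12$ whenever $\tau$ is below a positive constant.

An integer interval $J=[k',k'']$ has the \emph{steps} $k'+1,\dots,k''$ and the \emph{gain} $e_{k''}-e_{k'}$. Given $\eta>0$, we call an index $i$ \emph{fast} on $J$ if $\ip{a_i}{y^k}>\eta$ for all $k\in J$ or $\ip{a_i}{y^k}<-\eta$ for all $k\in J$. Otherwise it is \emph{slow}. Let $P_J$ be the orthogonal projector onto the span of the slow normals. We call the dimension of this span the \emph{rank} of $J$. The span can only shrink on a subinterval, so a subinterval of the same rank has the same projector.

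Write $\operatorname{osc}(J)=\max_{j,k\in J}\norm{y^j-y^k}$. A slow index satisfies $|\ip{a_i}{y^k}|\le\eta+\operatorname{osc}(J)$ throughout $J$. As there are finitely many sets of normals,
\begin{equation}\label{slow}
\norm{P_Jy^k}\le C\big(\eta+\operatorname{osc}(J)\big)\qquad\forall k\in J.
\end{equation}

\begin{lemma}\label{lem_fast}
Let $\sqrt\tau\le\eta\le1$ and let $i$ be fast on $J$. There is a set $Z_i$ of at most $C\eta^{-2}$ consecutive steps of $J$ such that the sum of $\alpha_i^k$ over the other steps of $J$ is at most $C\eta$.
\end{lemma}

\begin{proof}
By (P2), $x_i^k$ is monotone on $J$ and changes by at least $\eta/H$ per step. Hence the set $Z_i$ of steps with $|x_i^k|\le4H/\eta$ consists of at most $8H^2\eta^{-2}+1$ consecutive steps. Since $r_k+\sqrt\delta\le4$, condition (P6) makes $\alpha_i^k$ vanish outside $Z_i$, and in that case we are done.

In general, $J$ has at most $\min\{N,2H\bar x/\sqrt\delta\}$ steps, because $\eta\ge\sqrt\delta$. Those outside $Z_i$ form at most two groups of consecutive steps, according to the sign of $x_i^k$. Number one group $k_1,k_2,\dots$ by increasing $|x_i^k|$. Then $|x_i^{k_j}|\ge\frac\eta H(\eta^{-2}+j-1)$. By (P5) and $0\le e_k\le1$, the sum of $r_k^2+\delta$ over any $j$ consecutive steps is at most $C(1+j\delta)$. Thus (P3) and summation by parts give
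\[
\sum_j\alpha_i^{k_j}\le\frac{H^2}\eta\sum_j\frac{r_{k_j}^2+\delta}{\eta^{-2}+j-1}\le\frac C\eta\Big(\eta^2+\delta\sum_j\frac1j\Big)\le\frac C\eta(\eta^2+\tau)\le C\eta.\qedhere
\]
\end{proof}

The next lemma says that small corrections, however numerous, cannot change the velocity much.

\begin{lemma}\label{lem_quiet}
Let $\sqrt\tau\le\eta\le1$. If $r_k\le\eta^3$ for all steps of $J$, then $\operatorname{osc}(J)\le C\eta$.
\end{lemma}

\begin{proof}
We prove by induction on $\nu$ that $\norm{y^{k''}-y^{k'}}\le C_\nu\eta$ for all such intervals $J=[k',k'']$ of rank at most $\nu$. This suffices, since the hypothesis passes to subintervals and $\nu\le m$.

By Lemma \ref{lem_fast} and (P1), the sum of $\alpha_i^k$ over all steps of $J$ is at most $C\eta+C\eta^{-2}H\eta^3$ for each fast index. Since $I-P_J$ annihilates the slow normals, we get $\norm{(I-P_J)(y^{k''}-y^{k'})}\le C\eta$. This settles rank zero.

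Let $J$ have rank $\nu\ge1$, and let $J'=[k',k]$ be its shortest initial segment of rank $\nu$. Either $J'$ is a point or $[k',k-1]$ has smaller rank. In both cases $\operatorname{osc}(J')\le C_{\nu-1}\eta+\eta^3$. As $P_{J'}=P_J$, inequality \eqref{slow} gives $\norm{P_Jy^{k'}}\le C\eta$. The shortest final segment of rank $\nu$ gives $\norm{P_Jy^{k''}}\le C\eta$ in the same way. This completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Assume $\tau\le1$ and measure ranks with $\eta=\tau^{1/3}\ge\sqrt\tau$. Put $\Gamma_{-1}=\eta$. For $\nu\ge0$ let $\Gamma_\nu$ be the maximum of $\eta$ and of the gains of all intervals of rank at most $\nu$. Note that $\delta\le\eta^3\le\Gamma_\nu\le1$. We claim that
\begin{equation}\label{rec}
\Gamma_\nu\le C\,\Gamma_{\nu-1}^{1/6},\qquad\nu=0,\dots,m.
\end{equation}
For small $\tau$ this gives $\Gamma_m\le\frac12$, and hence $e_0\ge\frac12$, as required.

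Write $\Gamma=\Gamma_{\nu-1}$ and $\eta'=(4H^2\Gamma)^{1/6}$, so that $\eta'\ge\Gamma\ge\eta$. We may assume $\eta'\le1$, since otherwise \eqref{rec} is trivial. Let $J$ have rank $\nu$ and put $P=P_J$. Delete from $J$ the steps in the sets $Z_i$ of all indices that are fast on $J$. By (P5) the deleted steps gain at most $C\eta^{-2}\delta\le C\eta$ in total. The other steps form at most $m+1$ intervals. Let $J'$ be one of them. It remains to show that $J'$ gains at most $C\eta'$. By Lemma \ref{lem_fast}, (P1) and $\norm{y^k}\le\sqrt2$,
\begin{equation}\label{tang}
\big|\,\norm{(I-P)y^j}^2-\norm{(I-P)y^k}^2\,\big|\le C\eta\qquad\forall j,k\in J'.
\end{equation}

Starting at the left end $k_0$ of $J'$, let $k_{t+1}$ be the first point of $J'$ after $k_t$ for which $[k_t,k_{t+1}]$ has rank $\nu$. This splits $J'$ into \emph{blocks} $[k_t,k_{t+1}]$ and a remainder. The remainder and all subintervals of $[k_t,k_{t+1}-1]$ are points or have rank less than $\nu$, so each gains at most $\Gamma$. In particular, a block gains at most $\Gamma+H\delta$.

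Call a block \emph{loud} if one of its steps has $r_k^2\ge4H^2\Gamma$, and \emph{quiet} otherwise. If we remove that step and the last step from a loud block, at most two intervals remain, each gaining at most $\Gamma$. By (P5) the gain of a loud block is therefore at most
\[
2\Gamma+2H\delta-4H\Gamma\le0.
\]
On a quiet block $r_k\le\eta'^3$. Lemma \ref{lem_quiet}, applied with $\eta'$, bounds the oscillation of the block by $C\eta'$. The block has the projector $P$, so \eqref{slow} and (P4) show that at its right end $k$
\begin{equation}\label{reset}
0\le e_k-\tfrac12\norm{(I-P)y^k}^2\le C\eta'.
\end{equation}

If no block is quiet, then $J'$ gains at most $\Gamma$. Otherwise, the part of $J'$ up to the end of the first quiet block gains at most $\Gamma+H\delta$. From there to the end of the last quiet block the gain is at most $C\eta'$, by \eqref{tang} and \eqref{reset}. The rest gains at most $\Gamma$. The total is at most $C\eta'$, which proves \eqref{rec}.
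\end{proof}

\subsection{Convergence of the dual iterates}

\begin{theorem}\label{th_dual}
For every feasible QP \eqref{qp} and every $\lambda^0\in\calK_d$ there are $C,\kappa>0$ such that every run of \textbf{DFGM} satisfies
\[
F^*-d_\rho(\lambda^k)+\norm{v^k}^2+\norm{c^k}^2\le C\big(k^{-4}+\ein\omega_k\big)
\]
for all $k\ge1$ with $\ein\omega_k\le\kappa$, where $\omega_k$ is given by \eqref{omega}.
\end{theorem}

\begin{proof}
By \eqref{energy} it is enough to prove this bound for $E_k$. We have $\beta_k\to1$ and $\prod_{j=k+1}^{2k}\beta_j^{-2}\to64$. Fix $K_0$ so large that
\[
C_1(\beta_k^{-2}-1)\le\tfrac1{16},\qquad32\le\prod_{j=k+1}^{2k}\beta_j^{-2}\le81\qquad\forall k\ge K_0,
\]
and that \eqref{crude} gives $E_{K_0}\le\bar E/8$ once $\kappa$ is small. For $k\le K_0$ the bound follows from \eqref{crude}. Let $k>K_0$, and assume inductively that $E_j+3\delta\le\bar E$ for $K_0\le j<k$. Then Lemma \ref{lem_dec} applies at the iterations $K_0+1,\dots,k$.

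Take $K$ with $K_0\le K<k$ and consider the window $K\le j\le\min\{2K,k\}$. Define weights by $w_{K+1}=1$ and $w_j=\beta_jw_{j+1}$. They lie in $[1,9]$ for $K<j\le2K+1$. Put
\[
y^j=w_jv^j,\qquad\alpha_i^j=w_j\gamma_i^j,\qquad e_j=w_{j+1}^2E_j=w_{j+1}^2\phi(\lambda^j)+\tfrac12\norm{y^j}^2.
\]
By \eqref{dyn}, $y^{j-1}-y^j=w_jc^j$. So Lemma \ref{lem_dec} yields (P1)--(P4) with a constant $H$ independent of $K$. In the first case of \eqref{omega} it also yields (P6). Condition (P5) follows from \eqref{energy} and \eqref{pl}:
\[
e_j\le w_j^2\Big(E_{j-1}-\tfrac18\norm{c^j}^2+3\delta+(\beta_j^{-2}-1)\phi(\lambda^j)\Big)\le e_{j-1}-\tfrac1{16}r_j^2+324\,\delta.
\]
If $\Lambda^*$ is bounded, then $\bar x\le C$ by \eqref{eb}. In all three cases Proposition \ref{prop} therefore gives $e_j\le2E_K+C\delta\omega_k$. Consequently
\[
E_j\le2E_K+C\delta\omega_k\ \text{ on the window},\qquad E_{2K}\le\tfrac1{16}E_K+C\delta\omega_k\ \text{ if }2K\le k.
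\]
Let $2^tK_0<k\le2^{t+1}K_0$. Using the second inequality $t$ times and then the first, we obtain
\[
E_k\le2\cdot16^{-t}E_{K_0}+C\delta\omega_k.
\]
This is the claimed bound. For small $\kappa$ it also gives $E_k+3\delta\le\bar E$, which closes the induction.
\end{proof}

We have not optimized the exponent $4$, which is all that the next section needs. Note that in the first two cases of \eqref{omega} the estimate holds for \emph{all} $k$ once $\ein$ is small.

\section{How accurately should the inner problems be solved?}\label{sec_primal}

The passage from dual to primal accuracy through the last iterate costs a square root \cite{DuQuad}. For the average iterate we avoid this loss by using the bound on the velocities.

\begin{theorem}\label{th_primal}
Under the assumptions of Theorem \ref{th_dual} we have
\[
|F(\hat u^k)-F^*|+\dist_\calK(G\hat u^k+g)\le C\big(k^{-2}+\ein\omega_k\big).
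\]
\end{theorem}

\begin{proof}
Put $M=1+k\sqrt{\ein\omega_k}$. By Theorem \ref{th_dual}, $\norm{v^j}+\norm{c^j}\le C(j^{-2}+\sqrt{\ein\omega_k})$ for $j\le k$. Therefore
\[
\sum_{j\le k}\norm{v^j}\le CM,\qquad\max_{j\le k}\big(\norm{\lambda^j}+\norm{l^j}\big)\le CM,\qquad\sum_{j\le k}\theta_j\norm{c^j}^2\le CM^2.
\]
Averaging the inclusion in \eqref{keyp} and using \eqref{dyn}, we get
\[
\dist_\calK(G\hat u^k+g)\le2L\theta_k^{-2}\norm{l^k-l^0}\le CM/k^2.
\]
For a fixed $\lambda^*\in\Lambda^*$, duality gives $F(\hat u^k)-F^*\ge-\norm{\lambda^*}\dist_\calK(G\hat u^k+g)$. For the upper bound we sum by parts:
\[
\sum_{j=1}^k\theta_j\ip{\lambda^j}{c^j}=\ip{\lambda^0}{l^0}-\ip{\lambda^k}{l^k}+\sum_{j=1}^k\ip{v^j}{l^{j-1}}\le CM^2.
\]
Convexity of $F$ and \eqref{keyp} now give $F(\hat u^k)-F^*\le CM^2/k^2+3\ein$. The theorem follows from $M\le M^2\le2(1+k^2\ein\omega_k)$.
\end{proof}

In \cite{DuQuad} the method is stopped after $\kout=\lceil\sqrt{8L\mathcal{R}_d^2/\epsilon}\,\rceil$ iterations, where $\mathcal{R}_d=\dist_{\Lambda^*}(\lambda^0)$. Theorem \ref{th_primal} with $k=\kout$ gives the following rule.

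\begin{corollary}\label{cor_suff}
Fix a feasible QP and $\lambda^0\notin\Lambda^*$. As $\epsilon\to0$, the point $\hat u^{\kout}$ is an $\epsilon$-primal solution provided that
\[
\ein=\begin{cases}\mathcal{O}\big(\epsilon/\log(1/\epsilon)\big)&\text{for arbitrary runs},\\ \mathcal{O}(\epsilon)&\text{for polished runs}.\end{cases}
\]
\end{corollary}

Thus, on any given QP, polished \textbf{DFGM} tolerates the same order of inner error as \textbf{DGM}.

\section{Is the logarithm necessary?}\label{sec_lower}

In this section $\calK=\{0\}$, so that $\calK_d=\R^p$ and $G\bar u^k+g=-2Lc^k$. We prescribe a dual trajectory and then find inner solutions that produce it. The resulting bounds concern the worst inner solutions allowed by step 1, and not a particular inner solver.

\subsection{How to prescribe a dual trajectory}

Let $\sigma(c)=\sup_{z\in\Lambda^*}\ip cz$. By \eqref{kkt}, every run satisfies
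\begin{equation}\label{weak}
\ip{\nabla F(u^*)}{\bar u^k-u^*}\ge2L\sigma(c^k).
\end{equation}

\begin{lemma}\label{lem_real}
There is $\kappa>0$ with the following property. Let $\mu,\lambda\in\R^p$ and $c=\mu-\lambda$ satisfy
\[
\sigma(c)-\ip c\lambda\le\kappa\ein,\qquad\norm c^2+\dist_{\Lambda^*}(\lambda)^2\le\kappa\ein.
\]
Then some $\bar u\in U$ passes the test in step 1 at $\mu$ and leads to $\lambda$ in step 2.
\end{lemma}

\begin{proof}
Minimize $\ip{\nabla F(u^*)}{\tilde u}$ over the tangent cone of $U$ at $u^*$, subject to $G\tilde u=-2Lc$. By \eqref{kkt} and linear programming duality, the optimal value is $2L\sigma(c)$, which is finite. Writing $\tilde u$ in terms of the generators of the cone and taking a basic optimal solution, we obtain a minimizer with $\norm{\tilde u}\le C\norm c$. For small $\kappa$ the point $\bar u=u^*+\tilde u$ lies in $U$. It satisfies $G\bar u+g=-2Lc$ and
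\[
\lu_\rho(\bar u,\mu)\le F^*+2L\big(\sigma(c)-\ip c\lambda\big)+C\norm c^2.
\]
Since $\nabla d_\rho$ vanishes on $\Lambda^*$, we also have $d_\rho(\mu)\ge F^*-\frac L2\dist_{\Lambda^*}(\mu)^2$. The inner error is thus at most $C\kappa\ein\le\ein$.
\end{proof}

An \emph{$h$-curve of duration $T$} is a $C^1$, piecewise $C^2$ map $X:(-\infty,0]\to\Lambda^*$ that is constant on $(-\infty,-T]$ and satisfies
\begin{equation}\label{curve}
\norm{X''}\le h,\qquad\norm{X''}\,\norm{X'}\le h^2,\qquad\ip{X''}{X-z}\le h^2\quad\forall z\in\Lambda^*.
\end{equation}
For a given $k$ we define times by $t_k=0$ and $t_j-t_{j-1}=\Delta_j=\prod_{i=j}^{k-1}\beta_i^{-1}$ for $2\le j\le k$. Thus $\Delta_k=1$. If $k$ exceeds an absolute constant, as we assume from now on, then $1\le\Delta_j\le9$ for $j\ge k/2-1$.

\begin{lemma}\label{lem_curve}
There is $\kappa_0>0$ with the following property. Let $h=\kappa_0\sqrt{\ein}$ and let $X$ be an $h$-curve of duration $T\le k/2$. Suppose that a run has $\lambda^{k_1}=X(-T)$ and $v^{k_1}=0$ for some $0\le k_1\le k/2$. Then it can be continued so that $\lambda^j=X(t_j)$ for $k_1<j\le k$.
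\end{lemma}

\begin{proof}
For $k_1<j\le k/2$ we have $t_j\le-T$, so $c^j=0$. For $j>k/2$, equation \eqref{dyn} and $\beta_{j-1}=\Delta_j/\Delta_{j-1}$ give
\begin{equation}\label{tent}
c^j=\Delta_j\Big(\frac{v^{j-1}}{\Delta_{j-1}}-\frac{v^j}{\Delta_j}\Big)=-\int_{t_{j-2}}^{t_j}\chi_j(t)X''(t)\,dt,
\end{equation}
where $\chi_j\ge0$ is the tent function with peak $\Delta_j$ at $t_{j-1}$. On this interval $\norm{X(t_j)-X(t)}\le C(\norm{X'(t)}+h)$. Hence \eqref{curve} gives $\norm{c^j}\le Ch$ and $\ip{c^j}{z-\lambda^j}\le Ch^2$ for all $z\in\Lambda^*$. So Lemma \ref{lem_real} applies at every iteration.
\end{proof}

Our curves are built from the convex function $\psi$ that vanishes for $t\le0$ and solves $\psi''=1/(1+\psi)$ for $t>0$, with $\psi(0)=\psi'(0)=0$. Integration gives $\psi'^2=2\log(1+\psi)$. It follows that
\begin{equation}\label{psi}
\max\{\psi'',\ \psi\psi'',\ \psi'\psi''\}\le1,\qquad\text{and}\qquad\psi(t)\sim t\psi'(t),\quad\psi'(t)^2\sim2\log t\quad\text{as }t\to\infty.
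\end{equation}

Finally, velocity can be converted into dual suboptimality. Suppose that $\lambda^k\in\Lambda^*$ and that $\ip a{v^k}\ge V>0$ for a unit vector $a\in N_{\Lambda^*}(\lambda^k)$. Then $\dist_{\Lambda^*}(\mu^{k+1})\ge\beta_kV$. An exact inner solution gives $\norm{c^{k+1}}\le\frac12\dist_{\Lambda^*}(\mu^{k+1})$, and so $\dist_{\Lambda^*}(\lambda^{k+1})\ge\beta_kV/2$. By \eqref{eb},
\begin{equation}\label{exit}
F^*-d_\rho(\lambda^{k+1})\ge\kappa\min\{V,V^2\}.
\end{equation}

\subsection{Bounded sets of multipliers}

\begin{theorem}\label{th_bounded}
Consider any QP \eqref{qp} with $\calK=\{0\}$ for which $\Lambda^*$ is bounded and not a singleton, and any $\lambda^0$. There is $\kappa>0$ such that for every $\ein\le\kappa$ and all $k\ge k_0(\ein)$, each of the inequalities
\[
F^*-d_\rho(\lambda^{k+1})\ge\kappa\,\ein\log\frac1\ein,\qquad F(\hat u^k)-F^*\ge\kappa\,\ein\log\frac1\ein
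\]
holds for some run. If $\lambda^0$ is an endpoint of a diameter of $\Lambda^*$, we can take $k_0(\ein)=C\big(\ein\log\frac1\ein\big)^{-1/2}$.
\end{theorem}

\begin{proof}
Let $z^-,z^+\in\Lambda^*$ realize the diameter $D$, and put $a=(z^+-z^-)/D$. Then $\ip a{z^-}\le\ip az\le\ip a{z^+}$ on $\Lambda^*$.

We first bring the run to rest at $z^-$. This is unnecessary if $\lambda^0=z^-$. A run with exact inner solutions is admissible for every accuracy, so by Theorem \ref{th_dual} it eventually has $\dist_{\Lambda^*}(\lambda^j)\le\varrho$ and $\norm{v^j}\le\varrho$, for any given $\varrho>0$. From there we move along a segment to $z^-$ in steps of length at most $\varrho$, and stop. These iterations have $\norm{c^j}\le2\varrho$, $\dist_{\Lambda^*}(\lambda^j)\le\varrho$ and $\sigma(c^j)-\ip{c^j}{\lambda^j}\le2\varrho(D+\varrho)$. For small $\varrho$ they are allowed by Lemma \ref{lem_real}.

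\emph{Dual suboptimality.} Take $h$ from Lemma \ref{lem_curve}, define $T$ by $h\psi(T)=D$, and put $V=h\psi'(T)$. Then $V^2=2h^2\log(1+D/h)$ has the order $\ein\log(1/\ein)$, and $T\le2D/V$ for small $\ein$. By \eqref{psi}, $X(t)=z^-+h\psi(t+T)a$ is an $h$-curve. For $k\ge2T$, and at least twice the length of the initial phase, Lemma \ref{lem_curve} gives a run with $\lambda^k=z^+$ and $\ip a{v^k}\ge V-h\ge V/2$. Now apply \eqref{exit}.

\emph{Primal suboptimality.} This time define $T$ by $h\psi(T)=D/2$ and put $V=h\psi'(T)$. Again $V^2$ has the order $\ein\log(1/\ein)$, and $T\le D/V$. Consider the motion given by
\[
z^-+h\psi(t)a\quad(0\le t\le T),\qquad z^+-h\psi(2T-t)a\quad(T\le t\le2T),
\]
followed by its time reversal. Repeat this round trip $R=\lfloor k/(9T)\rfloor$ times, rest for one unit of time, and shift time so as to end at $0$. For $k\ge9T$ and small $\ein$ this is an $h$-curve of duration at most $k/2$. The corresponding run has $v^k=0$ and $l^k=z^-$.

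The velocity of the curve takes the values $Va$ and $-Va$ alternately, $2R$ times in all. At each of these instants, the slope $v^j/\Delta_j$ on the interval $[t_{j-1},t_j]$ containing it differs from the velocity by at most $9h\le V/2$. So the first equality in \eqref{tent} gives
\[
\sum_{k/2<j\le k}\norm{c^j}\ge RV\ge\kappa kV^2.
\]
Let $\bar z=(z^-+z^+)/2$. We have $\sigma(c^j)-\ip{c^j}{\bar z}\ge0$ for all $j$. For $j>k/2$ this difference equals $\frac D2\norm{c^j}$, because $c^j$ is parallel to $a$. By convexity of $F$, \eqref{weak} and \eqref{dyn},
\[
F(\hat u^k)-F^*\ge\frac{2L}{\theta_k^2}\Big(\ip{\lambda^0-z^-}{\bar z}+\frac D2\sum_{k/2<j\le k}\theta_j\norm{c^j}\Big)\ge\kappa V^2-\frac{C\norm{\lambda^0-z^-}}{k^2}.
\]
The last term vanishes if $\lambda^0=z^-$, and is negligible for large $k$ otherwise.
\end{proof}

Together with Theorems \ref{th_dual} and \ref{th_primal}, this determines the worst-case limiting error of every such QP up to a constant factor. It also shows that the first rule in Corollary \ref{cor_suff} is sharp.

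\begin{corollary}\label{cor_nec}
Let $\lambda^0=0$ and consider
\[
\min_{u\in[0,1]^3}\big\{\tfrac12\norm u^2+u_2\ :\ u_1-u_2=0,\ u_3-\tfrac12=0\big\}.
\]
A rule $\ein=\ein(\epsilon)$ makes $\hat u^{\kout}$ an $\epsilon$-primal solution, uniformly over all runs as $\epsilon\to0$, if and only if $\ein=\mathcal{O}(\epsilon/\log(1/\epsilon))$.
\end{corollary}

\begin{proof}
Here $L=2$, $\Lambda^*=[0,1]\times\{-\frac12\}$ and $\kout=\lceil2/\sqrt\epsilon\,\rceil$. Sufficiency is Corollary \ref{cor_suff}. Suppose that $\ein\log(1/\epsilon)/\epsilon\to\infty$ along a sequence $\epsilon\to0$. Replacing $\ein$ by $\min\{\ein,\epsilon\}$ only removes runs, and after this replacement $\ein\log(1/\ein)/\epsilon\to\infty$.

The problem and the algorithm split into the blocks $(u_1,u_2)$ and $u_3$. We solve the second block exactly, so by Theorem \ref{th_primal} it contributes $\mathcal{O}(\epsilon)$ to the objective error. The first block also has $L=2$, and it starts at an endpoint of its multiplier set $[0,1]$. Eventually $\kout\ge k_0(\ein)$. Theorem \ref{th_bounded} then gives runs with $(F(\hat u^{\kout})-F^*)/\epsilon\to\infty$.
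\end{proof}

\subsection{Unbounded sets of multipliers}

If $\Lambda^*$ is unbounded, the logarithmic accumulation need not stop.

\begin{theorem}\label{th_wedge}
Let $\lambda^0=0$ and consider $\min_{u\in[0,1]^2}\{\frac12\norm u^2:\ u_2=0,\ u_1-u_2=0\}$. There are $k_0,\kappa>0$ such that for all $\ein$ and all $k\ge k_0$ some run satisfies
\[
F^*-d_0(\lambda^{k+1})\ge\kappa\min\big\{\ein\log k,\ \sqrt{\ein\log k}\big\}.
\]
\end{theorem}

\begin{proof}
By \eqref{kkt}, $\Lambda^*$ is the wedge $\{z:0\le z_2\le z_1\}$. Let $T=k/2$ and $\gamma=\psi(\sqrt T)/\psi(T)$. By convexity $\gamma\le T^{-1/2}$. For large $k$, \eqref{psi} gives $\gamma\psi'(T)\le1$ and $\psi'(T)/\psi(T)\le T^{-1/2}$. Put
\[
X(t)=\tfrac h2\big(\gamma\psi(t+T),\ \psi(t+\sqrt T)\big).
\]
Then $X_1(0)=X_2(0)$. On $[-\sqrt T,0]$ the function $X_2$ lies below its chord and $X_1$ lies above its tangent at $0$. Hence
\[
X_2(t)\le X_2(0)\big(1+t/\sqrt T\big)\le X_1(t).
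\]
For $t\le-\sqrt T$ we have $X_2(t)=0$. So $X$ stays in $\Lambda^*$. The conditions \eqref{curve} follow from \eqref{psi}, $\gamma\psi'(T)\le1$ and $\ip{X''}z\ge0$ for $z\in\Lambda^*$. The vector $a=(-1,1)/\sqrt2$ is normal to $\Lambda^*$ at $X(0)$, and the run of Lemma \ref{lem_curve} satisfies
\[
\ip a{v^k}\ge\frac h{2\sqrt2}\big(\psi'(\sqrt T-1)-1\big)\ge\kappa\sqrt{\ein\log k}.
\]
The claim follows from \eqref{exit}.
\end{proof}

\subsection{What happens without polyhedrality?}

We finally replace the box by a truncated second order cone. For $u=(u',u_3)\in\R^2\times\R$ consider
\begin{equation}\label{cone}
\min\big\{\tfrac12\norm u^2+u_3\ :\ u'=0\big\}\qquad\text{over}\qquad U=\{u:\ \norm{u'}\le u_3\le1\}.
\end{equation}
Here $F^*=0$, $L=1$ and $d_0(\mu)=\min_{0\le t\le1}(t^2+t-t\norm\mu)$. Thus $\Lambda^*$ is the unit disc, $d_0=-\frac14\dist_{\Lambda^*}^2$ for $\norm\mu\le3$, and the error bound \eqref{eb} holds.

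\begin{theorem}\label{th_cone}
Apply \textbf{DFGM} to \eqref{cone} with $\norm{\lambda^0}=1$. There are $C,\kappa>0$ such that for every $\ein\le\kappa$ some run satisfies
\[
F(\hat u^k)-F^*\ge\kappa\sqrt{\ein}\qquad\forall k\ge C\,\ein^{-1/2}\log(1/\ein).
\]
\end{theorem}

\begin{proof}
Identify $\R^2$ with $\mathbb{C}$. Let $h$ be a small constant multiple of $\sqrt{\ein}$ and let $T=\lceil1/h\rceil$. Prescribe $\lambda^j=e^{\mathrm{i}\vartheta_j}\lambda^{j-1}$, where $\vartheta_j=0$ for $j<T$ and $\vartheta_j=\min\{h^2(1+h)^{j-T},\sqrt h\}$ for $j\ge T$. This trajectory is produced by $\bar u^j=(-2c^j,2\norm{c^j})$. For $\norm{c^j}\le\frac12$ this point lies in $U$, and its inner error is at most
\[
2\big(\norm{c^j}-\ip{c^j}{\lambda^j}\big)+3\norm{c^j}^2.
\]
For $j\le T$ we have $\norm{c^j}\le h^2$, so the error is $\mathcal{O}(h^2)$. For $j>T$ we have $\beta_{j-1}=1-\mathcal{O}(h)$, $\vartheta_{j-1}=(1-\mathcal{O}(h))\vartheta_j$ and $\vartheta_j^2\le h$. Expanding
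\[
c^j/\lambda^j=\beta_{j-1}e^{-\mathrm{i}\vartheta_j}\big(1-e^{-\mathrm{i}\vartheta_{j-1}}\big)-\big(1-e^{-\mathrm{i}\vartheta_j}\big),
\]
we find the real part $A=(1+\mathcal{O}(h))\vartheta_j^2$ and the imaginary part $B=\mathcal{O}(h\vartheta_j)$. Hence $\norm{c^j}=\mathcal{O}(h)$ and $\norm{c^j}-\ip{c^j}{\lambda^j}\le B^2/(2A)=\mathcal{O}(h^2)$. So all inner errors are at most $\ein$.

After $k_1=\mathcal{O}(h^{-1}\log(1/h))$ iterations we have $\vartheta_j^2=h$, and then $\bar u_3^j\ge2A\ge h$. The weights $\theta_j$ increase, so $F(\hat u^k)\ge\hat u_3^k\ge h/2$ for $k\ge2k_1$.
\end{proof}

In conclusion, on the single problem \eqref{cone} the classical term $k\ein$ is attained up to a logarithm when $k$ has the order $\ein^{-1/2}\log(1/\ein)$. On any fixed QP the error at that time is only $\mathcal{O}(\ein\log(1/\ein))$. The constant produced by the recursion \eqref{rec} grows very fast with the dimension, and we leave open its best dependence on the data of the QP.

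\begin{thebibliography}{99}\small

\bibitem{ADLR} J.-F. Aujol, C. Dossal, H. Labarri\`ere, A. Rondepierre, Strong convergence of FISTA iterates under H\"olderian and quadratic growth conditions, arXiv:2407.17063, 2024.

\bibitem{BT} A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.} 2, 183--202, 2009.

\bibitem{BlockLevin} H.D. Block, S.A. Levin, On the boundedness of an iterative procedure for solving a system of linear inequalities, \emph{Proc. Amer. Math. Soc.} 26, 229--235, 1970.

\bibitem{DGN} O. Devolder, F. Glineur, Yu. Nesterov, First-order methods of smooth convex optimization with inexact oracle, \emph{Math. Program.} 146, 37--75, 2014.

\bibitem{DGNsc} O. Devolder, F. Glineur, Yu. Nesterov, First-order methods with inexact oracle: the strongly convex case, CORE Discussion Paper 2013/16.

\bibitem{Hoffman} A.J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49, 263--265, 1952.

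\bibitem{KKM} B. Kirchheim, E. Kopeck\'a, S. M\"uller, Do projections stay close together?, \emph{J. Math. Anal. Appl.} 350, 859--871, 2009.

\bibitem{LSY} B. Li, B. Shi, Y.-X. Yuan, Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity, \emph{SIAM J. Optim.} 34, 2024.

\bibitem{LiWang} H. Li, X. Wang, A near-optimal total complexity for the inexact accelerated proximal gradient method via quadratic growth, arXiv:2604.04551, 2026.

\bibitem{Li} W. Li, Error bounds for piecewise convex quadratic programs and applications, \emph{SIAM J. Control Optim.} 33, 1510--1529, 1995.

\bibitem{LiuTaj} Y. Liu, S. Davanloo Tajbakhsh, Nonasymptotic analysis of accelerated methods with inexact oracle under absolute error bound, arXiv:2408.00720, 2024.

\bibitem{Meshulam} R. Meshulam, On products of projections, \emph{Discrete Math.} 154, 307--310, 1996.

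\bibitem{NecNed} I. Necoara, V. Nedelcu, Rate analysis of inexact dual first-order methods: application to dual decomposition, \emph{IEEE Trans. Automat. Control} 59, 1232--1243, 2014.

\bibitem{NNG} I. Necoara, Yu. Nesterov, F. Glineur, Linear convergence of first order methods for non-strongly convex optimization, \emph{Math. Program.} 175, 69--107, 2019.

\bibitem{DuQuad} I. Necoara, A. Patrascu, DuQuad: an inexact (augmented) dual first order algorithm for quadratic programming, arXiv:1504.05708, 2015.

\bibitem{NedNec} V. Nedelcu, I. Necoara, Q. Tran-Dinh, Computational complexity of inexact gradient augmented Lagrangian methods: application to constrained MPC, \emph{SIAM J. Control Optim.} 52, 3109--3134, 2014.

\bibitem{Robinson} S.M. Robinson, Some continuity properties of polyhedral multifunctions, \emph{Math. Programming Study} 14, 206--214, 1981.

\bibitem{RW} R.T. Rockafellar, R.J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

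\bibitem{Salzo} S. Salzo, The iterates of FISTA converge even under inexact computations and stochastic gradients, arXiv:2511.12665, 2025.

\bibitem{SRB} M. Schmidt, N. Le Roux, F. Bach, Convergence rates of inexact proximal-gradient methods for convex optimization, arXiv:1109.2415, 2011.

\bibitem{Tseng} P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript, 2008.

\bibitem{Villa} S. Villa, S. Salzo, L. Baldassarre, A. Verri, Accelerated and inexact forward-backward algorithms, \emph{SIAM J. Optim.} 23, 1607--1633, 2013.

\end{thebibliography}
\end{document}
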